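\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}

\title[Unbounded learning rates and global minima]{Unbounded learning rates and global minima of coercive analytic Morse functions: a threshold between dimensions 3 and 4}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
It has been suggested that Gradient Descent (GD) $z_{n+1}=z_n-t_n\nabla f(z_n)$ may find better minima when the learning rates $t_n$ are allowed to be unbounded. We determine the dimensions $k$ in which, for every coercive real analytic Morse function on $\R^k$ and almost every initial point, some choice of learning rates leads to a global minimum.

This holds when $k\leq 3$. For any Armijo constant less than $1/2$, there exist finitely many steps, each satisfying Armijo's condition, after which Backtracking GD converges to a global minimum. The same holds in any dimension if, at each non-global local minimum, the eigenvalues of the Hessian have multiplicity at most $2$, except possibly for one of multiplicity $3$. These are existence results, with no bound on the number of steps.

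It fails for every $k\geq 4$. We construct a coercive Morse polynomial and a cone, of solid angle as close to full as one wishes, which GD cannot leave under any real learning rates, and whose only critical point is a non-global minimum. A variant of the construction gives an isolated degenerate saddle point with the same trapping property.
\end{abstract}
\maketitle

In \cite{truong}, Truong introduced a version of Backtracking GD whose learning rates need not be bounded. He suggested that a long step, taken close to a bad critical point, may carry the sequence to a better one. This paper examines how far that idea can go. Background on Backtracking GD can be found in \cite{truong, truong-nguyen}.

Let $f:\R^k\rightarrow \R$ be a $C^1$ function which is coercive, that is, $f(x)\rightarrow\infty$ as $\|x\|\rightarrow\infty$. We write $\phi_t(x)=x-t\nabla f(x)$ for the step with learning rate $t$, so that a GD sequence has the form $z_{n+1}=\phi_{t_n}(z_n)$. Fix $0<\alpha<1$. We call $t>0$ {\em admissible} at $x$ if Armijo's condition \cite{armijo} holds strictly:
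\[
f(\phi_t(x))-f(x)<-\alpha t\|\nabla f(x)\|^2 .
\]
A finite string of steps is admissible if each step is admissible at the point where it is taken.

Given $\delta_0>0$ and $0<\beta<1$, Backtracking GD uses at $x$ the first of $\delta_0,\beta\delta_0,\beta^2\delta_0,\ldots$ which satisfies the non-strict inequality. Unbounded Backtracking GD may use any larger learning rate which satisfies it, up to a cap $h(\|\nabla f(x)\|)$, where $rh(r)\rightarrow 0$ as $r\rightarrow 0$. If the coercive function $f$ has at most countably many critical points, both methods converge to a critical point \cite{truong-nguyen, truong}. This covers Morse functions, whose critical points are all nondegenerate.

Less is known about which critical point is reached. From almost every initial point, strict saddle points are avoided by small constant learning rates \cite{lee, panageas}, by several vanishing schedules \cite{musat-boumal}, and by modifications of Backtracking GD \cite{truong2}. Long steps are known to improve rates of convergence \cite{young, altschuler-parrilo, davis}, and to escape local minima for certain classes of functions \cite{mohtashami}. Here we ask whether the learning rates alone can always bring GD to a {\em global} minimum. For coercive real analytic Morse functions and almost every initial point, the answer is yes if $k\leq 3$ (Theorem \ref{TheoremReach}) and no if $k\geq 4$ (Theorem \ref{TheoremTrap}). The positive answer needs only admissible steps, while the negative answer allows arbitrary real learning rates.

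\medskip
{\bf Reaching a global minimum.} Our first result is the following.

\begin{theorem}\label{TheoremReach}
Let $f:\R^k\rightarrow\R$ be a coercive real analytic Morse function, and let $0<\alpha<1/2$. Assume one of the following:

1) $k\leq 3$.

2) More generally, at each local minimum of $f$ which is not global, all eigenvalues of $\nabla^2f$ have multiplicity at most $2$, except possibly for one eigenvalue of multiplicity $3$.

Then for every $z_0$ in an open set of full Lebesgue measure, there is a finite admissible string of steps from $z_0$ after which Backtracking GD converges to a global minimum of $f$.
\end{theorem}

The plan is to approach a bad minimum in such a way that the negative gradient points at a global minimum, and then to take one long step. For a quadratic function with Hessian $H$, it is classical that a string of steps acts as a polynomial in $H$ whose roots we may choose \cite{young}. Preparing one long step by many short ones is also the idea behind the rates in \cite{davis}.

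When the eigenvalues are simple, this linear picture is enough for aiming. However, no polynomial in $H$ can turn a vector inside an eigenspace. We will turn it by using the first Taylor term of $f$ which breaks the rotational symmetry of the eigenspace. For a triple eigenvalue, this leads to the lemma below.

A closed subset of $\R^k$, or of a sphere, is called {\em thick} if every neighbourhood of each of its points meets it in a set of positive measure. Removing a null set from a thick set leaves a dense subset of it. For a function on a sphere, $\nabla$ denotes the spherical gradient.

\begin{lemma}\label{LemmaSphere}
Let $g$ be a non-constant polynomial function on $\Sp^2$, and let $\Omega=-\Omega$ be a non-empty thick subset of $\Sp^2$. Assume that for every $\theta\in\Omega$ with $\nabla g(\theta)\neq 0$, the great circle through $\theta$ tangent to $\nabla g(\theta)$ lies in $\Omega$. Then $\Omega=\Sp^2$, or $g$ is invariant under all rotations about some axis.
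\end{lemma}

\begin{proof}
1) The ring of polynomial functions on $\Sp^2$ is a unique factorisation domain \cite{swan}. Write $\nabla g=q\xi$, where $q$ is a greatest common divisor of the three components of $\nabla g$. Then $\xi$ is a polynomial tangent vector field. Its components lie in no common prime ideal of height one, since such ideals are principal. Hence $\xi$ has finitely many zeros.

The function $q$ cannot vanish on an arc of a non-constant trajectory of $\xi$. Suppose that it does. Then $g$ equals a constant $g_0$ on the arc. Write the arc locally as $\{y=0\}$ for an analytic coordinate $y$. Then $g-g_0=y^n\psi$, with $n\geq 1$ and $\psi$ not identically zero on the arc. At a point of the arc where $\psi\neq0$, the vector $\nabla g/y^{n-1}$ has the non-zero limit $n\psi\nabla y$, which is normal to the arc. But $\nabla g$ is parallel to $\xi$, which is non-zero and tangent to the arc. This is a contradiction.

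2) We construct a continuous function $\Theta$ on $\Sp^2$ which strictly increases along every non-constant trajectory of $\xi$. The polynomial $g$ has finitely many critical values. Let $\chi_\nu:\R\rightarrow[0,1]$ be smooth, equal to $0$ near these values, and equal to $1$ at distance at least $1/\nu$ from them. The $1$-form
\[
\mathrm{sign}(q)\,\chi_\nu(g)\,dg
\]
vanishes near $\{q=0\}$, so it is smooth and closed. As $\Sp^2$ is simply connected, it equals $d\Theta_\nu$, where $\Theta_\nu$ vanishes at a fixed point. The $\Theta_\nu$ are uniformly Lipschitz, so a subsequence converges uniformly to some $\Theta$.

Along a trajectory $\theta(t)$ of $\xi$, the derivative of $g(\theta(t))$ vanishes almost everywhere on the set where $g(\theta(t))$ is a critical value. Dominated convergence therefore gives
\[
\Theta(\theta(t_2))-\Theta(\theta(t_1))=\int_{t_1}^{t_2}|q|\,\|\xi\|^2\,dt .
\]
By 1), this is positive when $t_1<t_2$ and the trajectory is non-constant.

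3) Let $K(\theta)=\det(\theta,\xi,D\xi\cdot\xi)$. Where $\xi\neq0$, this polynomial is a non-zero multiple of the geodesic curvature of the trajectory.

Suppose $K\equiv0$. Then every non-constant trajectory lies in a great circle, and by analyticity $\xi$ is tangent to the whole of that circle. There are infinitely many such circles, and any two of them meet at zeros of $\xi$. So infinitely many of them pass through one point $b$. The polynomial $\det(b,\theta,\nabla g(\theta))$ then vanishes on infinitely many meridians through $b$, and hence identically. Thus $g$ is invariant under rotations about $b$.

4) Suppose now that $K\not\equiv0$. For $\theta\in\Omega$ with $\xi(\theta)\neq0$, let $\Gamma(\theta)$ be the great circle through $\theta$ tangent to $\xi(\theta)$. It lies in $\Omega$, because points with $q\neq0$ are dense in $\Omega$.

A closed set is invariant under the flow of a Lipschitz field $\xi$ if, at each of its points $\theta$, the distance from $\theta+t\xi(\theta)$ to the set is $o(|t|)$ (Nagumo's theorem, see \cite{brezis}). So $\Omega$ is invariant under the flow of $\xi$, in both time directions.

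Let $\theta\in\Omega$ satisfy $K(\theta)\neq0$, and let $\theta(l)$ be its trajectory, parametrised by arc length. The map $(l,r)\mapsto\theta(l)\cos r+\theta'(l)\sin r$ takes values in $\Omega$. Up to sign, its Jacobian is $\sin r$ times the geodesic curvature. Hence
\begin{equation}\label{EqInterior}
\Gamma(\theta)\setminus\{\pm\theta\}\subset\mathrm{int}\,\Omega\qquad\text{if }\theta\in\Omega\text{ and }K(\theta)\neq0 .
\end{equation}
In particular $\mathrm{int}\,\Omega\neq\emptyset$. Let $O$ be one of its connected components. Both $O$ and $\overline{O}$ are invariant under the flow.

Assume that some point $p$ is not in $\Omega$, and let $\varphi$ be the longitude about the axis through $\pm p$. All the circles $\Gamma(\theta)$ miss a fixed neighbourhood of $\pm p$. So along each of them $\varphi$ changes monotonically, at a rate at least some fixed $c_0>0$. In particular, $d\varphi(\xi)\neq0$ on the connected set $O\setminus\{\xi=0\}$. We orient $\varphi$ so that $d\varphi(\xi)>0$ there.

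Let $\theta^*$ maximise $\Theta$ on $\overline{O}$. By 2), every maximiser is a zero of $\xi$. Take a small closed disc $D_1$ about $\theta^*$ which contains no other zero of $\xi$ and neither of $\pm p$, and fix a branch of $\varphi$ on it. On the compact set $\overline{O}\cap\partial D_1$ we have $\Theta<\Theta(\theta^*)$. Hence there is a smaller disc $D_2$ about $\theta^*$ such that forward trajectories from $O\cap D_2$ stay in $D_1$. By 2), their limit points are zeros of $\xi$, so they converge to $\theta^*$. It follows that
\[
\varphi\leq\varphi(\theta^*)\quad\text{on }O\cap D_2 .
\]

Now choose $\theta_\nu\in O$ with $\theta_\nu\rightarrow\theta^*$ and $K(\theta_\nu)\neq0$. Follow $\Gamma(\theta_\nu)$ in the direction of $\xi(\theta_\nu)$, for a length $l_0$ equal to half the radius of $D_2$. By (\ref{EqInterior}), for large $\nu$ we arrive at a point of $O\cap D_2$. Its longitude is at least $\varphi(\theta_\nu)+c_0l_0>\varphi(\theta^*)$, a contradiction. Thus $\Omega=\Sp^2$.
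\end{proof}

We also need Poincar\'e's linearisation theorem \cite[Chapter 5]{arnold}, in the following form. Let $A$ be a real analytic germ of a map fixing $0\in\R^k$, with $DA(0)$ diagonalisable and with eigenvalues in $(0,1)$. Assume that it is non-resonant: no eigenvalue is a product of two or more eigenvalues, repetitions being allowed. Then there is a unique real analytic germ $\kappa$ with $\kappa(0)=0$, $D\kappa(0)=I$ and $\kappa\circ A=DA(0)\kappa$. Each Taylor polynomial of $\kappa$ is determined by the Taylor polynomial of $A$ of the same degree.

\begin{proof}[Proof of Theorem \ref{TheoremReach}]
Assumption 1) implies assumption 2), so we assume 2).

\smallskip
{\em Step 1: the bad set.} Each sublevel set contains finitely many critical points. Choose $c>\min f$ so that there is no critical value in $(\min f,c)$. From any point of $\{f<c\}$, Backtracking GD converges to a critical point, which must be a global minimum.

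Let $B$ be the set of points from which no admissible string, including the empty one, leads into $\{f<c\}$. It is closed, since all the inequalities involved are strict. We must show that $B$ is a null set.

Suppose that it is not, and let $S\subset B$ be the support of Lebesgue measure restricted to $B$. Then $S$ is non-empty and thick. Moreover,
\begin{equation}\label{EqInvariant}
x\in S,\quad t\text{ admissible at }x\quad\Longrightarrow\quad\phi_t(x)\in S .
\end{equation}
Indeed, for all but finitely many $t'$ near $t$, the map $\phi_{t'}$ is a local diffeomorphism at $x$. It is admissible near $x$, so it sends nearby points of $B$ into $B$. Thus $\phi_{t'}(x)\in S$, and we let $t'\rightarrow t$.

\smallskip
{\em Step 2: strings near a local minimum.} Consider any local minimum, and translate it to $0$. Let $H=\nabla^2f(0)$ have distinct eigenvalues $0<\lambda_1<\dots<\lambda_s$, with eigenspaces $E_1,\ldots,E_s$. Let $x_j$ be the component of $x$ in $E_j$, and put
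\[
K_j(\gamma)=\{x:~\|x-x_j\|<\gamma\|x_j\|\}.
\]
For bounded $t>0$ and $x\rightarrow0$, Taylor's formula gives
\begin{multline*}
f(\phi_t(x))-f(x)+\alpha t\|\nabla f(x)\|^2\\
=-t\Big(\sum_j\big(1-\alpha-\tfrac12t\lambda_j\big)\lambda_j^2\|x_j\|^2+O(\|x\|^3)\Big).
\end{multline*}
Fix $1<\zeta<2(1-\alpha)$. Then every $t\leq1/\lambda_s$ is admissible at all small $x\neq0$. Also, for some $\gamma_0>0$, every $t\leq\zeta/\lambda_j$ is admissible at all small $x\in K_j(\gamma_0)$.

By a {\em $j$-string} we mean a composition $\phi_{t_j}\circ\dots\circ\phi_{t_s}$ in which each $t_l$ lies in a small fixed neighbourhood of $1/\lambda_l$. For every step but the last, the linear part acts on $E_j$ by a factor bounded away from $0$. Hence we can fix $0<\gamma\leq\gamma_0/3$ such that all $j$-strings are admissible at all small $x\in K_j(3\gamma)$.

The linear part of a $j$-string is $p(H)$, where $p(\lambda)=\prod_{l\geq j}(1-t_l\lambda)$. At the point $t_l=1/\lambda_l$, the map $(t_l)_{l\geq j}\mapsto(p(\lambda_l))_{l\geq j}$ vanishes, and its Jacobian matrix is diagonal and invertible. So the numbers $p(\lambda_j),\ldots,p(\lambda_s)$ can be given any sufficiently small values.

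Fix a small $\eta>0$ and a $1$-string $\Phi$ with $D\Phi(0)=\eta I$. It is non-resonant, and we let $\kappa$ linearise it. Let $U$ be the intersection of $K_1(2\gamma)$ with a small open ball about $0$. For $x\in U$, the points $\Phi^n(x)=\kappa^{-1}(\eta^n\kappa(x))$ stay small and in $K_1(3\gamma)$, so every $1$-string is admissible at each of them.

If $s\geq2$, fix also a $2$-string $\Psi$ with $D\Psi(0)=\eta I$ on $E_1^\perp$. Its polynomial is $p(\lambda)=\eta+(1-\eta)\prod_{l\geq2}(1-\lambda/\lambda_l)$. So on $E_1$ it has the eigenvalue $\mu=p(\lambda_1)\in(\eta,1)$. The only possible resonances are $\eta=\mu^d$ with $d\geq2$, and we avoid them by excluding countably many $\eta$. Let $\kappa'$ linearise $\Psi$.

\smallskip
{\em Step 3: the cone of directions.} We first find a local minimum which lies in $S$ and for which $S\cap U\neq\emptyset$.

Choose $M$ so that $S\cap\{f\leq M\}$ has positive measure. For small $\tau>0$, the step $\phi_\tau$ is admissible at all non-critical points of $\{f\leq M\}$, and $D\phi_\tau$ is positive definite on this set. Along an orbit of $\phi_\tau$ in this set, the gradients and the steps tend to $0$. As there are finitely many critical points, the orbit converges to one of them. As in \cite{lee, panageas}, the stable manifold theorem shows that almost every orbit converges to a local minimum.

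After excluding countably many $\tau$, the map $\phi_\tau$ is non-resonant at each of these minima. An orbit whose $E_1$-component is non-zero in linearising coordinates becomes tangent to $E_1$. So almost every orbit enters the set $U$ attached to its limit. By (\ref{EqInvariant}), such an orbit starting in $S$ provides the required minimum. We place it at $0$. Since $f(0)\geq c$, it is not global, and assumption 2) applies to $H$.

Let $T$ be the closed cone of all limits of $x/\epsilon$, taken along sequences with $x\in S$ and $\epsilon\rightarrow0^+$. Then
\begin{equation}\label{EqJump}
f(-Hv)\geq c\qquad\text{for all }v\in T .
\end{equation}
Indeed, if $x/\epsilon\rightarrow v$, then $\phi_{1/\epsilon}(x)\rightarrow-Hv$ and $\epsilon^{-1}\|\nabla f(x)\|^2\rightarrow0$. If $f(-Hv)<c$, this long step would eventually be admissible and land in $\{f<c\}$, which is impossible for $x\in S$.

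Write $V(v)$ for the span of $v_1,\ldots,v_s$, and let $Y$ be the closure of
\[
\bigcup_{x\in S\cap U}V(\kappa(x)).
\]
It has the following properties.

i) $Y$ is invariant under multiplying each component by its own real number.

ii) $Y$ is non-empty and thick. This holds because $\kappa$ is a diffeomorphism, and the images of $\kappa(S\cap U)$ under invertible rescalings of the components are dense in $Y$.

iii) $Y$ is invariant under every orthogonal map which preserves $f$. Such a map preserves each $E_j$, commutes with all steps, preserves $S$ and $U$, and commutes with $\kappa$ by uniqueness.

iv) $Y\subset T$. To see this, take $x\in S\cap U$, apply a $1$-string to $\Phi^n(x)$, divide by $\eta^n$, and let $n\rightarrow\infty$. This gives $p(H)\kappa(x)\in T$. These vectors fill a neighbourhood of $0$ in $V(\kappa(x))$, and $T$ is a cone.

We will prove that $Y=\R^k$. By iv) and (\ref{EqJump}), this contradicts $c>\min f$.

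\smallskip
{\em Step 4: turning inside an eigenspace.} Fix $i$ and a subspace $F\subset E_i$ with $\dim F\geq2$. Let $x_F$ and $\nabla_F$ denote the components in $F$ of a vector and of a gradient. Let the orthogonal group $O(F)$ act trivially on $F^\perp$. Put $L=I-H/\lambda_i$, whose kernel is $E_i$.

Let $\mathcal{K}_i$ be the set of $v\in K_1(\gamma)$ with all components non-zero which satisfy, in addition,
\[
Lv\in K_1(\gamma)\ \text{ if }i\neq1,\qquad Lv\in K_2(\gamma)\ \text{ if }i=1<s .
\]
This set is open and non-empty, and membership in it depends only on the numbers $\|v_j\|$.

\smallskip
{\em Claim. If $f$ is not $O(F)$-invariant, there is a polynomial $G$ on $\R^k$, with $v_F\wedge\nabla_FG(v)\not\equiv0$, which has the following property. Whenever $v\in Y\cap\mathcal{K}_i$, $\sigma\in\R$ and $w=\sigma v_F-\nabla_FG(v)\neq0$, there is a sequence of points $y\in Y$ along which $y_F\rightarrow w$ and $y_j\rightarrow v_j$ for all $j\neq i$.}

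\smallskip
By analyticity, some homogeneous Taylor term of $f$ at $0$ is not $O(F)$-invariant. Let $P$ be the first such term, and let $m\geq3$ be its degree. The $F$-component of a polynomial map commuting with $O(F)$ is a scalar polynomial times $x_F$. Hence
\begin{equation}\label{EqGradient}
\nabla_Ff(x)=\ell(x)x_F+\nabla_FP(x)+O(\|x\|^m),
\end{equation}
where $\ell$ is a polynomial with $\ell(0)=\lambda_i$.

For each step, the Taylor polynomial of degree $m-2$ commutes with $O(F)$. By Poincar\'e's theorem the same is true of $\kappa$ and $\kappa'$. It is then true of their inverses, and of all compositions of these maps. Each such map $A$ therefore satisfies
\begin{equation}\label{EqEquivariant}
A(x)_F=a_A(x)x_F+Q_A(x)+O(\|x\|^m),
\end{equation}
where $a_A$ is a scalar polynomial and $Q_A$ is a homogeneous polynomial map of degree $m-1$.

Let $\hat\kappa=\kappa'$ if $i=1<s$, and $\hat\kappa=\kappa$ otherwise. Put $Q=Q_{\hat\kappa}$, and define
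\[
G_\tau(v)=\frac{1-\tau\lambda_i}{\lambda_i}P(v)+\big\langle v_F,\ \tau(\nabla_FP)(Lv)-Q((I-\tau H)Lv)\big\rangle .
\]
There is $0<\tau<1/\lambda_s$ for which $G_\tau$ is not $O(F)$-invariant. Otherwise every coefficient of this polynomial in $\tau$ would be invariant. Since $m-1\geq2$, the coefficient of $\tau^{m-1}$ is $-\langle v_F,Q(-HLv)\rangle$. It is odd in $v_F$, so it would vanish. Then $Q=0$ on $E_i^\perp$, and the constant coefficient is $P/\lambda_i$, which is not invariant.

Fix such a $\tau$, and let $G=G_\tau$. As spheres in $F$ are connected, $v_F\wedge\nabla_FG(v)\not\equiv0$.

Now let $v,\sigma,w$ be as in the Claim. By iv), there are points $x=\epsilon(v+o(1))$ of $S$, with $\epsilon\rightarrow0^+$ along a sequence. Put $\sigma'=\sigma/(1-\tau\lambda_i)$ and
\[
t=\frac{1-\sigma'\epsilon^{m-2}}{\ell(x)},\qquad x'=\phi_t(x),\qquad x''=\phi_\tau(x'),\qquad u=\hat\kappa(x'').
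\]
Then $t\rightarrow1/\lambda_i$, and (\ref{EqGradient}) gives
\[
x'/\epsilon\rightarrow Lv,\qquad x'_F/\epsilon^{m-1}\rightarrow\sigma'v_F-\nabla_FP(v)/\lambda_i .
\]
We apply (\ref{EqGradient}) once more, and then (\ref{EqEquivariant}) with $a_{\hat\kappa}(0)=1$. Since $Lv$ does not depend on $v_F$, the result is
\begin{equation}\label{EqLimit}
u/\epsilon\rightarrow(I-\tau H)Lv,\qquad u_F/\epsilon^{m-1}\rightarrow\sigma v_F-\nabla_FG(v)=w .
\end{equation}
In particular $x'$ and $x''$ are non-zero. By Step 2, both steps are admissible for small $\epsilon$, so $x''\in S$.

If $i\neq1$ or $s=1$, then $x''\in U$, so $u\in Y$. Rescaling the components of $u$ by i) proves the Claim.

Suppose that $i=1<s$. Then $u\in K_2(\gamma)$ and $0<\|u_1\|=o(\epsilon)$, and we must first restore the $E_1$-component. Put
\[
u^{(l)}=\mu^lu_1+\eta^l(u-u_1),
\]
and let $n$ be the largest integer with $\|u_1^{(n)}\|\leq\gamma\|u_2^{(n)}\|$. Then $n\rightarrow\infty$ as $\epsilon\rightarrow0$. For $0\leq l\leq n$ we have $u^{(l)}\in K_2(2\gamma)$, so $\Psi^l(x'')=(\kappa')^{-1}(u^{(l)})$ lies in $K_2(3\gamma)$. Therefore $\Psi^n(x'')\in S$.

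All components of $u^{(n)}$ have norms comparable to $\eta^n\epsilon$. So there is an $N$, independent of $\epsilon$, with $(I-\tau H)^Nu^{(n)}\in K_1(\gamma)$. For small $\epsilon$ it follows that $\phi_\tau^N(\Psi^n(x''))\in S\cap U$. Hence
\[
y=A(u^{(n)})\in Y,\qquad\text{where }A=\kappa\circ\phi_\tau^N\circ(\kappa')^{-1}.
\]
The germ $A$ is fixed, and $DA(0)=(I-\tau H)^N$. Thus, for $j\neq1$, the vector $y_j/(\eta^n\epsilon)$ tends to a non-zero multiple of $v_j$. By (\ref{EqEquivariant}),
\[
y_F=a_A(u^{(n)})\,\mu^nu_F+O\big((\eta^n\epsilon)^{m-1}\big).
\]
Since $\eta^{m-1}<\mu$ and $n\rightarrow\infty$, (\ref{EqLimit}) shows that $y_F/(\mu^n\epsilon^{m-1})$ tends to $(1-\tau\lambda_1)^Nw$. Rescaling the components completes the proof of the Claim.

\smallskip
{\em Step 5: conclusion.} We first prove the following statement.

\smallskip
$(*)$ {\em If $F\subset E_i$ is a plane and $Y+(E_i\cap F^\perp)=Y$, then $Y+E_i=Y$.}

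\smallskip
As $Y$ is closed and thick, it is enough to show that $v+E_i\subset Y$ for almost every $v\in Y$. If $f$ is $O(F)$-invariant, this follows from i) and iii) whenever $v_F\neq0$.

Otherwise, take $G$ from the Claim. Let $v\in Y$ have non-zero components and satisfy $v_F\wedge\nabla_FG(v)\neq0$. This last condition persists for a dense set of positive rescalings of the components. So by i) we may assume that $v\in\mathcal{K}_i$. By hypothesis, we may delete the part in $E_i\cap F^\perp$ from the points $y$ given by the Claim. Passing to the limit, we get $v-v_i+w\in Y$ for all $w$ on a line of $F$ which misses $0$. The real multiples of these $w$ are dense in $F$, and $(*)$ follows.

If $\dim E_i=1$, then $Y+E_i=Y$ by i) and ii). If $\dim E_i=2$, the same holds by $(*)$. So we are done unless there is an eigenspace $E_i$ of dimension $3$. In that case it is the only one, and $Y=Y_i+E_i^\perp$ for a closed cone $Y_i=-Y_i$ in $E_i$. The set $\Omega$ of unit vectors of $Y_i$ is non-empty and thick. If $f$ is $O(E_i)$-invariant, then $Y_i=E_i$ by iii).

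Otherwise, apply the Claim with $F=E_i$, and choose $v\in\mathcal{K}_i$ with $v_i\wedge\nabla_FG(v)\neq0$. The polynomial
\[
g(\theta)=G(v-v_i+\|v_i\|\theta)
\]
is non-constant on the unit sphere of $E_i$. For $\theta\in\Omega$, the point $v-v_i+\|v_i\|\theta$ lies in $Y\cap\mathcal{K}_i$. By the Claim, if $\nabla g(\theta)\neq0$, then $Y_i$ contains the plane spanned by $\theta$ and $\nabla g(\theta)$.

So Lemma \ref{LemmaSphere} applies. Either $Y_i=E_i$, or $g$ is invariant under rotations about an axis $\R b$. In the second case all the planes just found contain $b$. As the non-critical points of $g$ are dense in $\Omega$, we obtain $Y+\R b=Y$. Now $(*)$, applied to $F=E_i\cap b^\perp$, gives $Y+E_i=Y$.

In every case $Y=\R^k$, which is the desired contradiction.
\end{proof}

{\bf Remarks.} Theorem \ref{TheoremReach} gives no bound on the length of the string, and no efficient way of finding it. However, the admissible strings which lead into $\{f<c\}$ form an open set. Suppose that we draw an admissible string at random, giving positive probability to every non-empty open set of such strings, and then run Backtracking GD. From almost every $z_0$ this succeeds with positive probability. So independent trials from the {\em same} $z_0$ almost surely find a global minimum.

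Each sequence given by the theorem is an Unbounded Backtracking GD sequence, for some $\delta_0$ and some cap $h$ depending on $z_0$. No single cap works for almost all $z_0$ when $f$ has a non-global minimum. Indeed, under a fixed cap the steps near that minimum are short and decrease $f$, so they never leave a small component of a sublevel set. This is the argument of the Capture Theorem \cite{bertsekas}.

Analyticity cannot be weakened to $C^\infty$, even for $k=2$. Take a Morse function which equals $\|x\|^2$ outside a closed disc not containing $0$, and which is negative somewhere in that disc. GD never leaves a line through $0$ which misses the disc.

\medskip
{\bf Traps for all learning rates.} The last example relies on a local symmetry, and for an analytic function such a symmetry would be global. We now describe a different mechanism, which is available to polynomials.

A great circle tangent to a parallel of a sphere never reaches a higher latitude. So if $g$ is independent of the latitude on a band around the equator, then GD for $\|x\|^mg(x/\|x\|)$ cannot leave the cone over the band. It is enough for $g$ to be nearly independent of the latitude, provided that its critical points form curves which cross the band. For a polynomial, these curves must continue into the polar caps, and curves with different critical values cannot meet. Lemma \ref{LemmaSphere} shows that this cannot be arranged on $\Sp^2$. On $\Sp^3$, the curves have room to pass one another.

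\begin{theorem}\label{TheoremTrap}
Let $k\geq4$ and $0<a<1$, and consider the cone
\[
\mathcal{C}=\{x\in\R^k:~x_4^2\leq a^2(x_1^2+x_2^2+x_3^2+x_4^2)\}.
\]
There are coercive polynomials $f_\lambda:\R^k\rightarrow\R$, defined for small $\lambda\geq0$, with the following properties.

1) $x-t\nabla f_\lambda(x)\in\mathcal{C}$ for all $x\in\mathcal{C}$ and all $t\in\R$.

2) On $\mathcal{C}$ we have $f_\lambda\geq f_\lambda(0)=0>\min_{\R^k}f_\lambda$, and $0$ is the only critical point in $\mathcal{C}$.

3) For $\lambda>0$, $f_\lambda$ is a Morse function with exactly five critical points. The origin is a local minimum, at which one eigenvalue of the Hessian has multiplicity $4$ and any others are simple.

4) $f_0$ has exactly three critical points. Two are nondegenerate global minima. The third is the origin, which is a degenerate saddle point: $f_0$ takes both signs in each of its neighbourhoods.

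In particular, no GD sequence starting in $\mathcal{C}$ ever has a value below $f_\lambda(0)$, whatever its learning rates. Every Unbounded Backtracking GD sequence starting in $\mathcal{C}$ converges to $0$.
\end{theorem}

\begin{proof}
It is enough to treat $k=4$, since for larger $k$ we can add $\sum_{j=5}^kjx_j^2$. Write $x=(u,w)$, with $u\in\R^3$ and $w\in\R$. Indices of $u$ are taken modulo $3$.

\smallskip
{\em Step 1: a polynomial with three critical curves.} For an odd integer $N$, to be chosen large, put
\[
\rho=w^N\Big(\frac{w^2-a^2}{1-a^2}\Big)^2,\qquad\chi=\frac{1-\rho^2}{1-w^2}.
\]
Since $\rho(\pm1)=\pm1$, the function $\chi$ is an even polynomial in $w$. On $\Sp^3$ we have
\begin{equation}\label{EqPell}
\chi\|u\|^2+\rho^2=1 .
\end{equation}
For $i=1,2,3$, let $\Gamma_i=\{u_{i+1}=0,\ u_{i+2}=\rho\}\subset\Sp^3$, and put
\[
e_i=\chi u_i(u_i+u_{i+2}-\rho)+(\chi+1)u_{i+2}(\rho-u_{i+1}).
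\]
Substitution, together with (\ref{EqPell}), shows that $e_i=1$ on $\Gamma_i$ and $e_i=0$ on the other two curves. With $(c_1,c_2,c_3)=(1,2,3)$, indexed modulo $3$, define
\begin{align*}
G&=\chi(u_1^2+2u_2^2+3u_3^2),\\
G_i&=c_i+\chi\big((c_{i+1}-c_i)u_{i+1}^2+(c_{i+2}-c_i)(u_{i+2}-\rho)^2\big),\\
g_1&=G+\sum_{i=1}^3(3e_i^2-2e_i^3)(G_i-G),\\
D&=\rho^2\prod_{i=1}^3\big(u_{i+1}^2+(u_{i+2}-\rho)^2\big).
\end{align*}
These are even polynomials. On $\Sp^3$ they have the following properties.

i) On $\Gamma_i$ we have $g_1=G_i=c_i$ and $dg_1=dG_i=0$, because $3e^2-2e^3$ has derivative $0$ at $e=0$ and $e=1$. Also $D=0$ and $dD=0$ there.

ii) Where $\rho=0$, we have $G_i=G$ by (\ref{EqPell}), so $g_1=G\geq1$.

iii) At the poles $u=0$, we have $e_i=G=0$, so $g_1=0$.

Let $\theta^*$ be a minimiser of $g_1$ on $\Sp^3$, and put
\[
g=g_1+D\cdot\big(1-\langle x,\theta^*\rangle^2\big).
\]
By i) and ii), $D>0$ wherever $g_1<1$. By iii), $g_1(\theta^*)\leq0$. Hence the minimum of $g$ on $\Sp^3$ is at most $0$, it is attained only at $\pm\theta^*$, and it is nondegenerate.

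\smallskip
{\em Step 2: the gradient is almost horizontal.} On the band $|w|\leq a$ of $\Sp^3$, use the coordinates $(\omega,w)\in\Sp^2\times[-a,a]$, where $u=\sqrt{1-w^2}\,\omega$. We claim that, for large $N$,
\begin{equation}\label{EqHorizontal}
g\geq\tfrac12\quad\text{and}\quad|\partial_wg|\leq(a^2-w^2)\|\nabla_\omega g\|\qquad\text{on the band.}
\end{equation}

To obtain constants independent of $N$, regard $\rho$ as a free variable near $0$, and $\theta^*$ as a free parameter in $\Sp^3$. We keep $\chi=(1-\rho^2)/(1-w^2)$. The formula for $g$ then defines a smooth function $\hat g(\omega,w,\rho)$, depending smoothly on $\theta^*$, in which $N$ does not appear. Identity (\ref{EqPell}) still holds, and hence so do i) and ii).

By ii), $\hat g(\omega,w,0)=\omega_1^2+2\omega_2^2+3\omega_3^2$. This is a Morse function on $\Sp^2$ with six critical points. For small $\rho$, the equations of $\Gamma_1,\Gamma_2,\Gamma_3$ define six points of $\Sp^2$ close to these, depending smoothly on $(w,\rho)$. By i), all first derivatives of $\hat g$ vanish at the six points. Let $d$ be the distance from $\omega$ to the nearest of them. For small $\rho$ we have, uniformly in $w$ and $\theta^*$,
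\[
\|\nabla_\omega\hat g\|\geq d/C,\qquad|\partial_\rho\hat g|\leq Cd,\qquad|\partial_w\hat g|\leq C|\rho|d .
\]
The first estimate holds because $\hat g(\cdot,w,\rho)$ is $C^2$-close to the Morse function above. The second holds because $\partial_\rho\hat g$ is smooth and vanishes at the six points. For the third, $\partial_w\hat g$ vanishes when $\rho=0$, so $\partial_w\hat g/\rho$ is also smooth and vanishes at the six points.

Now substitute $\rho=\rho(w)$. For $|w|\leq a$ we have
\[
|\rho|+|\rho'|\leq C'Na^{N-1}(a^2-w^2),
\]
with $C'$ depending only on $a$. For large $N$ the estimates above apply, and they give $|\partial_wg|\leq C^2(|\rho|+|\rho'|)\|\nabla_\omega g\|$. Since $Na^{N-1}\rightarrow0$, we obtain (\ref{EqHorizontal}). We fix such an $N$.

Let $\theta$ be a point of the band with $\nabla g(\theta)\neq0$, and let $w$ be its last coordinate. The last coordinate of $\nabla g(\theta)$ is $(1-w^2)\partial_wg$, and $\|\nabla g\|\geq\|\nabla_\omega g\|$. By (\ref{EqHorizontal}), the unit vector $\nabla g/\|\nabla g\|$ has last coordinate at most $a^2-w^2$ in absolute value. So on the great circle through $\theta$ tangent to $\nabla g(\theta)$, the square of the last coordinate is at most
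\[
w^2+(a^2-w^2)^2\leq a^2 .
\]
Therefore, for every $\theta$ in the band, whether critical or not,
\begin{equation}\label{EqSpan}
\R\theta+\R\nabla g(\theta)\subset\mathcal{C}.
\end{equation}

\smallskip
{\em Step 3: the polynomials.} The function $g$ has finitely many critical values on $\Sp^3$. Choose $c$ with $g(\theta^*)<c<1/2$ which is smaller than all the other critical values, and put $\tilde g=(g-c)/(c-g(\theta^*))$. Then $\tilde g(\pm\theta^*)=-1$, while $\tilde g$ is positive on the band and at all its other critical points.

Take an even integer $m\geq\max\{4,\deg g\}$. For $r\geq0$ and $\theta\in\Sp^3$, define
\[
f_\lambda(r\theta)=\lambda r^2+r^m\tilde g(\theta)+r^{m+2}.
\]
This is a polynomial, because $\tilde g$ is even, and it is coercive. Its gradient at $r\theta$ lies in $\R\theta+\R\nabla g(\theta)$, so 1) follows from (\ref{EqSpan}).

A point $r\theta\neq0$ is critical exactly when $\nabla g(\theta)=0$ and
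\[
2\lambda+mr^{m-2}\tilde g(\theta)+(m+2)r^m=0 .
\]
This forces $\tilde g(\theta)<0$, so $\theta=\pm\theta^*$, and these two points are outside the band. At such a critical point, the Hessian is block diagonal in polar coordinates, and its angular block is positive definite.

For $\lambda=0$, the equation in $r$ has one positive root. It is simple, and gives two global minima with negative value. Also $f_0(r\theta^*)<0$ for small $r>0$, while $f_0>0$ on $\mathcal{C}\setminus\{0\}$.

For small $\lambda>0$, the equation has two positive roots, both simple. They give two saddle points and two global minima with negative value. The Hessian at $0$ is $2\lambda I$, and $f_\lambda>0$ on $\mathcal{C}\setminus\{0\}$.

This proves 2), 3) and 4). The last assertion follows from 1), 2) and the convergence theorem in \cite{truong}.
\end{proof}

{\bf Remarks.} As $a\rightarrow1$, the cones $\mathcal{C}$ exhaust $\R^k$ up to a null set. So for any initial distribution with a density, and any $\epsilon>0$, one of these polynomials traps GD with probability at least $1-\epsilon$. This applies to every rule for choosing scalar learning rates, including exact line search, random or negative learning rates, and rules with complete knowledge of $f$.

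Small learning rates already converge to the degenerate saddle point of $x^3$ from an open set of initial points, but there one long step escapes. Part 4) shows that for $k\geq4$, no rule for learning rates avoids the isolated saddle points of all coercive polynomials from almost every initial point.

Part 3) shows that multiplicity $3$ cannot be replaced by multiplicity $4$ in Theorem \ref{TheoremReach}, in any dimension $k\geq4$. We do not know whether Theorem \ref{TheoremReach} remains true when several eigenvalues have multiplicity $3$, or when $k\leq3$ and the critical points are only assumed to be isolated.

\end{document}
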